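# Integral input-to-state stability for non-autonomous quasi-positive parabolic equations: the exact range of the Lyapunov method in $L^q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov functional on $L^q$ controls a solution only while the solution exists, and superlinear terms may cause blow-up with bounded $L^q$-norm. We determine exactly when this can happen for uniformly parabolic equations with measurable space-time-varying coefficients and Neumann boundary conditions on a bounded Lipschitz domain in $\mathbb R^N$. The nonlinearity has growth $m>1$ and is quasi-positive, a one-sided condition that keeps solutions bounded below. An integral input-to-state stability (iISS) Lyapunov functional on $L^q$ implies iISS for every such equation if and only if
$$m<1+\tfrac{2q}{N},\qquad\text{or}\qquad m=1+\tfrac{2q}{N}\ \text{ and }\ \big(N=1\ \text{ or }\ q\le 1+\tfrac2N\big).$$
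In this range we also obtain local iISS on the whole region certified by a local functional, and sup-norm estimates. For $N\ge2$ these results hold for systems. Outside the range we construct a heat equation with a smooth nonlinearity that has a coercive iISS Lyapunov functional, Lipschitz in the state, and yet blows up with zero input. As a consequence, for $N\ge2$, critical norm blow-up for nonnegative solutions of equations with measurable coefficients has the threshold exponent $m=1+2/N+4/N^2$.

## 1. Introduction

Input-to-state stability (ISS) [20] and integral input-to-state stability (iISS) [21, 2] measure the effect of inputs on a system by their amplitude and their energy, respectively. Both are usually verified with Lyapunov functionals; see [12] for the infinite-dimensional theory.

Recently, Bi, Deng, Zheng and Zhu [4] proposed a Lyapunov method for the local iISS (LiISS) of non-autonomous systems with superlinear terms. Their PDE example is
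$$\partial_t x-\operatorname{div}(a(\xi,t)\nabla x)+c(\xi,t)x=h(\xi,t,x)+u\tag{1}$$
with Neumann conditions and state space $X=L^2(\Omega)$. In the proof of their Lyapunov theorem, global existence is inferred from boundedness in $X$. This is standard when the nonlinearity is Lipschitz on bounded subsets of $X$. A superlinear term, however, is in general defined only on a smaller space. The method therefore rests on the following question: *for which growth exponents $m$ does an estimate in $L^q$ exclude blow-up?*

Away from the scaling exponent $m=1+2q/N$, the answer is classical. Below it, an $L^q$ bound gives an $L^\infty$ bound [1, 18, 24], also for systems with discontinuous coefficients [8]. Above it, blow-up with bounded $L^q$-norm occurs [9]. At the exponent itself, small data can be handled when $q>1$ [24, 5], and large data have been treated under additional mass or entropy structure [19].

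For large data without such structure, the question is the critical norm problem of Brezis and Cazenave [5, Open problem 7]. For $\partial_tx=\Delta x+|x|^{m-1}x$ on $\mathbb R^N$, the critical norm blows up when $m$ is below the Sobolev exponent, by Mizoguchi and Souplet [14], and when $m$ is above it, by Miura and Takahashi [13]. Counterexamples are known at the Sobolev exponent; see [13]. These works use the Giga–Kohn energy, which is not available for (1).

In this paper, we show that for (1) the critical line splits at a second exponent, $q=1+2/N$. We assume Neumann conditions and quasi-positivity, stated as (H2) in Section 3. The contributions are the following.

1. For $m=1+2q/N$, we bound the sup-norm by the $L^q$-norm and the integral of the input, with no smallness assumption (Theorem 1). This holds for systems if $N\ge2$ and $1\le q\le1+2/N$, and for scalar equations if $N=1$ and $q\ge 1$.
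2. In these cases and the subcritical ones, we prove the LiISS and iISS Lyapunov theorems, with estimates in both $L^q$ and $L^\infty$ (Theorem 2).
3. For all remaining $(N,q,m)$, we construct a scalar equation that has an iISS Lyapunov functional and blows up (Theorem 3).

The second exponent has a simple origin. At critical growth, a peak of width $r$ lasts for a time $r^2$ and leaves a diffusing wake. After a time $S$, the wake contributes about $(r^2/S)^{N(q-1)/2}$ to $\|x\|_q^q$. The durations of the peaks in a window of length $S$ add up to $S$. So if $N(q-1)\le2$, each dyadic window before blow-up contributes a fixed amount, provided the nonlinearity does not absorb the wakes. If $N(q-1)>2$, the contributions can be summable, but the peak must move fast enough to keep its wakes apart. We achieve this by letting the width of the $k$-th peak depend on the digits of $k$.

Some ingredients are borrowed. The selection of peaks is a variant of the doubling argument of [16]. Lemma 1 is Jensen's inequality for the Feynman–Kac formula, and Lemma 2 is an inequality of Trudinger type [23]. Prescribing a singular solution and then reading off the nonlinearity was used in [15], and singular solutions of $0\le\partial_tx-\Delta x\le x^m$ were constructed in [22].

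Section 2 proves the a priori estimate. Section 3 contains the Lyapunov theorem and the counterexamples. Section 4 treats power nonlinearities and shows that quasi-positivity cannot be dropped when $N\ge2$. Section 5 concludes.

**Notation.** $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $1\le q<\infty$ and $m>1$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. For state values $x\in\mathbb R^n$ we put $|x|=\max_i|x_i|$. We write $\|\cdot\|_q$ for the $L^q$-norm, $s^\pm=\max\{\pm s,0\}$, $D^+$ for the upper right Dini derivative, and $\Gamma_t$ for the heat kernel of $\mathbb R^N$. We set
$$d:=\frac2{m-1},\qquad b:=N\Big(1-\frac1q\Big).$$
If $m=1+2q/N$, then $d=N/q$ and $b=N-d$.

The triple $(N,q,m)$ is **admissible** if $m<1+2q/N$, or if $m=1+2q/N$ and either $N=1$ or $q\le1+2/N$.

## 2. A priori estimates for superlinear parabolic inequalities with time-varying coefficients

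Let $\mathcal L_i=\partial_t-\operatorname{div}(a_i(\xi,t)\nabla\,\cdot\,)$, $1\le i\le n$, where the $a_i$ are measurable symmetric matrices with
$$\underline a I\le a_i\le\overline aI,\qquad \underline a>0.\tag{2}$$
Equations on $\Omega$ are understood weakly, with the conormal Neumann condition. Besides the comparison principle, we use two standard facts.

**(F1)** The fundamental solution $G_i$ of $\mathcal L_i$ is nonnegative, preserves mass and constants, and satisfies $G_i(\xi,t;\zeta,s)\le C\Gamma_{C(t-s)}(\xi-\zeta)$ for $0<t-s\le1$ [7, 6]. On the whole space there is also a Gaussian lower bound [3].

**(F2)** Let $r\le1$, and suppose $|w|\le A$ and $|\mathcal L_iw|\le Ar^{-2}$ on $\Omega\times[t-r^2,t]$. Then, for $t-r^2/2\le s\le t$,
$$|w(\xi,t)-w(\zeta,s)|\le CA\,r^{-\alpha}\big(|\xi-\zeta|+|t-s|^{1/2}\big)^\alpha .$$
This is the De Giorgi–Nash estimate [11, Ch. III], extended to the boundary by flattening and even reflection.

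The constants $C$ and $\alpha>0$ in (F1) and (F2) depend only on $\Omega,\underline a,\overline a$.

Throughout this section, $\tau\in(0,1]$, and $v\in C(\overline\Omega\times[-\tau,0])^n$ satisfies
$$v_i\ge1,\qquad -M|v|^{m-1}v_i\le\mathcal L_iv_i\le M|v|^m,\qquad \sup_t\|v(t)\|_q\le K.\tag{3}$$
Positive constants $c,C$ may depend on $\Omega,n,q,m,\underline a,\overline a,M,K,\tau$, but not on $v$.

We begin with four auxiliary results. The first bounds the mass that survives absorption.

**Lemma 1.** *Let $W,\mu\ge0$ be bounded on $\Omega\times[s,t]$, with $\iint\mu=1$. Let $\mathcal L_iP=\mu$ and $\mathcal L_iw+Ww=\mu$, with $P(s)=w(s)=0$. Then $0\le w\le P$ and*
$$\int_\Omega w(t)\ge\exp\Big(-\int_s^t\!\!\int_\Omega WP\Big).$$

*Proof.* The first claim follows by comparison. Let $\psi$ solve $-\partial_t\psi-\operatorname{div}(a_i\nabla\psi)+W\psi=0$ with $\psi(t)=1$. Then $\psi$ is bounded and bounded away from zero, and $\int w(t)=\iint\psi\mu$. Testing the equation of $P$ with $\log\psi$, and that of $\psi$ with $P/\psi$, gives
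$$\frac{\mathrm d}{\mathrm dt}\int P\log\psi=\int\mu\log\psi+\int WP-\int P\,a_i\nabla\log\psi\cdot\nabla\log\psi .$$
The integral $\int P\log\psi$ vanishes at both ends, so $\iint\mu\log\psi\ge-\iint WP$. Jensen's inequality finishes the proof. ∎

In the next inequality, the linear dependence on $p$ is what matters.

**Lemma 2.** *Let $N=2$ and $p\ge1$. If $0\le f\in H^1(\Omega)$ vanishes on at least half of $\Omega$, then*
$$\int f^{p+2}\le C(\Omega)\,p\int f^p\int|\nabla f|^2 .$$

*Proof.* Let $\lambda(s)=|\{f>s\}|$. For $0<s<s'$, apply the Sobolev–Poincaré inequality $\|g\|_2\le C\|\nabla g\|_1$ to $g=\min\{(f-s)^+,s'-s\}$. By the Cauchy–Schwarz inequality,
$$(s'-s)^2\lambda(s')\le C\lambda(s)\int_{\{s<f<s'\}}|\nabla f|^2.$$
Put $F=\int f^p$ and $F_j=\int_{\{2^j<f\le2^{j+1}\}}f^p$ for $j\in\mathbb Z$. Suppose $F_j>0$. Then $\lambda(2^j)/\lambda(2^{j-1})\ge4^{-p}F_j/F$.

Divide $[2^{j-1},2^j]$ into $L=\lceil p\rceil$ equal parts and apply the displayed inequality to each. The arithmetic–geometric mean inequality gives
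$$\int_{\{2^{j-1}<f<2^j\}}|\nabla f|^2\ge\frac{c4^j}{L}\Big(\frac{\lambda(2^j)}{\lambda(2^{j-1})}\Big)^{1/L}\ge\frac{c4^jF_j}{4LF}.$$
Sum over $j$ and use $\int f^{p+2}\le\sum_j4^{j+1}F_j$. ∎

**Lemma 3.** *Let $N\ge2$ and $m=1+2q/N$. There are constants $\varepsilon,R_0\in(0,1]$ such that*
$$\int_I\int_{\Omega\cap B_R}\big(R^2|v|^{m-1}\big)^{1+\varepsilon}\le CR^{N+2}$$
*for every ball $B_R$ of radius $R\le R_0$ and every interval $I\subset[-\tau,0]$ with $|I|\le R^2$.*

*Proof.* We have $\int(R^2|v|^{m-1})^{N/2}\le K^qR^N$. For $N\ge3$, Hölder's inequality gives the claim with $\varepsilon=1/2$.

Let $N=2$, so that $m-1=q$. Choose $R_0$ with $|B_{2R_0}|\le|\Omega|/2$. For $\gamma\in(0,1/2]$, set
$$y_i=1+R^{2/q}v_i,\qquad z_i=y_i^{\gamma/2},\qquad z=\max_iz_i,\qquad p=2q/\gamma .$$
Until $\gamma$ is fixed, constants are independent of it. We have $R^2|v|^q\le z^p$ and
$$\int_{\Omega\cap B_{2R}}z^2\le\int_{\Omega\cap B_{2R}}z^p\le CR^2 .$$

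Let $0\le\chi\le1$ equal $1$ on $B_R$ and $0$ outside $B_{2R}$, with $|\nabla\chi|\le1/R$. Test $\mathcal L_iy_i\ge-MR^{-2}z^py_i$ with $\gamma^2\chi^2y_i^{\gamma-1}$ to obtain
$$4(1-\gamma)\int\chi^2a_i\nabla z_i\cdot\nabla z_i\le\gamma\frac{\mathrm d}{\mathrm dt}\int\chi^2z_i^2+4\gamma\int\chi z_i\,a_i\nabla z_i\cdot\nabla\chi+\frac{M\gamma^2}{R^2}\int\chi^2z^{p+2}.$$

Let $Y<\infty$ be the supremum of $\int_I\int_{\Omega\cap B_R}z^{p+2}$ over all balls of radius $R$. Integrate over $I$, use Young's inequality, and cover $B_{2R}$ by a fixed number of balls of radius $R$. This gives
$$\int_I\int|\nabla(\chi z)|^2\le CR^2+C\gamma^2R^{-2}Y.$$
Lemma 2, applied to $\chi z$, yields
$$Y\le CpR^2\big(R^2+\gamma^2R^{-2}Y\big)\le CpR^4+C\gamma Y.$$
Fix $\gamma$ so small that the last term can be absorbed. The claim follows with $\varepsilon=2/p$. ∎

The next lemma shows that a large value of $v$ is preceded by a chain of peaks whose durations fill a fixed proportion of the past. Put $\Theta(t)=\|v(t)\|_\infty^{1-m}$.

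**Lemma 4.** *Suppose $\Theta(0)\le\tau/4$. There are times $0\ge t_0>\dots>t_{k^*}\ge-\tau$, with $k^*\ge1$, and, for $0\le k<k^*$, radii $r_k$, points $\xi_k\in\overline\Omega$ and indices $i_k$ with the following properties. Here $D_k=t_0-t_k$, and $\delta\in(0,1)$ is a constant.*

(i) *$r_0^2\le\Theta(0)$ and $r_k^2\le t_k-t_{k+1}\le Cr_k^2$.*

(ii) *$D_{k+1}\le CD_k$ for $1\le k<k^*$, and $D_{k^*}\ge c$.*

(iii) *$v_{i_k}\ge\frac12r_k^{-d}$ on $Z_k:=(\Omega\cap B(\xi_k,\delta r_k))\times[t_k-\delta^2r_k^2,t_k]$.*

*Proof.* For $s\le t$ we have $\|v(t)\|_\infty\le\|v(s)\|_\infty+M\int_s^t\|v\|_\infty^m$. Hence
$$\Theta(s)\le\Theta(t)+(m-1)M(t-s).\tag{4}$$

Given $\bar t\in[-\tau,0]$, choose a minimizer $t$ of $s\mapsto\Theta(s)+(\bar t-s)/2$ on $[-\tau,\bar t]$, and put $r^2=\Theta(t)$. Then
$$r^2+(\bar t-t)/2\le\Theta(\bar t),\qquad \Theta\ge r^2/2\ \text{ on }[t-r^2,t]\cap[-\tau,0].\tag{5}$$
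Define $(t_0,r_0)$ from $\bar t=0$, and $(t_{k+1},r_{k+1})$ from $\bar t=t_k-r_k^2$. Stop at the first $k^*$ with $t_{k^*}-r_{k^*}^2<-\tau$. The process stops because $\min\Theta>0$. Also $k^*\ge1$, since $|t_0|+r_0^2\le2\Theta(0)\le\tau/2$.

By (4) and (5), property (i) holds and $r_{k+1}\le Cr_k$. Thus $r_k^2\le CD_k$ for $1\le k\le k^*$. Together with $D_{k^*}+r_{k^*}^2>\tau/2$, this gives (ii).

Choose $\xi_k$ and $i_k$ with $v_{i_k}(\xi_k,t_k)=r_k^{-d}$. By (5), we have $|v|\le Cr_k^{-d}$ and $|\mathcal L_iv_i|\le Cr_k^{-d-2}$ on $[t_k-r_k^2,t_k]$. Now (F2) gives (iii). ∎

We can now prove the main estimate.

**Proposition 1.** *Let $(N,q,m)$ be admissible, with $n=1$ if $N=1$. Then (3) implies $\|v(0)\|_\infty\le C$.*

*Proof.* We must bound $\Theta(0)$ from below. We may decrease $\tau$ to a constant and then assume $\Theta(0)\le\tau/4$.

**Case 1: $m<1+2q/N$.** Lemma 4(iii) gives $K^q\ge cr_0^{N-dq}$. Since $dq>N$, we get $\Theta(0)\ge r_0^2\ge c$.

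**Case 2: $N\ge2$, $m=1+2q/N$ and $q\le1+2/N$.** Here $bq\le2$ and $b<2$. Assume $2\tau\le R_0^2$.

*Step 1: the wakes.* For $k<k^*$, put
$$W=(M+1)|v|^{m-1},\qquad s_k=t_k-r_k^2,\qquad\mu_k=\mathbf 1_{Z_k}/|Z_k|.$$
The intervals $[s_k,t_k]$ do not overlap, and $|Z_k|\ge cr_k^{N+2}$. Let $P_k$ and $w_k$ vanish for $t\le s_k$ and solve
$$\mathcal L_{i_k}P_k=\mu_k,\qquad\mathcal L_{i_k}w_k+Ww_k=\mu_k .$$
By (3) and Lemma 4(iii),
$$\mathcal L_iv_i+Wv_i\ge|v|^{m-1}v_i\ge c\sum_{k:\,i_k=i}r_k^b\mu_k.$$
Comparison therefore gives
$$\sum_kr_k^bw_k\le C|v|.\tag{6}$$

For $t\ge s_k$, put $R_k(t)=(t-s_k+r_k^2)^{1/2}$. By (F1),
$$w_k\le P_k\le CR_k^{-N}e^{-|\xi-\xi_k|^2/(CR_k^2)},\qquad\int P_k\le1.\tag{7}$$
For $j\ge0$, let $I_{k,j}$ be the set of $t\in[s_k,t_0]$ with $2^jr_k^2\le R_k(t)^2<2^{j+1}r_k^2$. Apply Lemma 3 to a lattice of balls of radius $2^{j/2}r_k$, and sum the Gaussian weights in (7). For every $A>0$ we obtain
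$$\int_{I_{k,j}}\!\int WP_k\mathbf 1_{\{WR_k^2\ge A\}}\le A^{-\varepsilon}\int_{I_{k,j}}\!\int(WR_k^2)^\varepsilon WP_k\le CA^{-\varepsilon}.\tag{8}$$

Call a set $\mathcal F=\{k:k'\le k<k''\}$ a *window* if $1\le k'<k''\le k^*$ and $S:=D_{k''}\ge2D_{k'}$. Fix a window. By Lemma 4(i),
$$[s_k,t_k]\subset[t_0-S,t_0]\quad(k\in\mathcal F),\qquad cS\le\sum_{\mathcal F}r_k^2\le S .$$
Let $\mathbb E$ denote the average over $k\in\mathcal F$ with weights proportional to $r_k^2$. We will show that, on average, the wakes retain a fixed mass at time $t_0$.

*Step 2: early absorption.* Let $J\ge1$ be an integer and $\eta\in(0,1)$. Put
$$T_k=\min\{t_0,\ s_k+(2^J-1)r_k^2\}\ge t_k .$$
Split $\int_{s_k}^{T_k}\!\int WP_k$ according to the size of $WR_k^2$. The part where $WR_k^2<\eta$ is at most $\eta\int_{s_k}^{T_k}R_k^{-2}\,\mathrm dt\le\eta J$. The part where $WR_k^2>1/\eta$ is at most $CJ\eta^\varepsilon$, by (8).

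For the remaining part, fix $(\xi,t)$ and consider the indices with $s_k\le t$ and $\eta\le WR_k^2\le1/\eta$. Each satisfies $P_k\le C(W/\eta)^{N/2}$. Their intervals $[s_k,t_k]$ lie within distance $1/(\eta W)$ of $t$, so $\sum r_k^2\le2/(\eta W)$. Hence, summing over these indices,
$$\sum r_k^2WP_k\le C_\eta W^{N/2}\le C_\eta|v|^q .$$
The integral of the right side over $\Omega\times[t_0-S,t_0]$ is at most $C_\eta S$. Lemma 1 and Jensen's inequality now give
$$\mathbb E\int w_k(T_k)\ge\exp(-CJ\eta^\varepsilon-C_\eta),\tag{9}$$
where $C$ is independent of $J$ and $\eta$, and $C_\eta$ is independent of $J$.

*Step 3: late absorption.* For $T_k<t\le t_0$ we have $R_k^2\ge2^Jr_k^2$. By (8), the part of $\int_{T_k}^{t_0}\!\int Ww_k$ where $WR_k^2\ge R_k/r_k$ is at most $C\sum_{j\ge J}2^{-j\varepsilon/2}$.

On the complementary set, $Wr_k^2<r_k/R_k\le2^{-J/2}$. Since $W^{b/2}=C|v|^{q-1}$, we have there
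$$r_k^2Ww_k=(Wr_k^2)^{1-b/2}\,W^{b/2}r_k^bw_k\le C2^{-J(2-b)/4}\,|v|^{q-1}r_k^bw_k .$$
By (6), the sum of the right side over $k$ is at most $C2^{-J(2-b)/4}|v|^q$. Thus, with $\varepsilon'=\min\{\varepsilon/2,(2-b)/4\}>0$ and $C$ independent of $J$,
$$\mathbb E\int_{T_k}^{t_0}\!\int Ww_k\le C2^{-\varepsilon'J}.\tag{10}$$

The mass of $w_k$ lost between $T_k$ and $t_0$ is exactly the integral in (10). Choose $\eta$ so that $C\eta^\varepsilon\le\frac12\varepsilon'\log2$ in (9), and then choose $J$ large. Subtracting (10) from (9) gives a constant $\delta_0>0$, independent of the window, such that
$$\mathbb E\int w_k(t_0)\ge2\delta_0 .$$

*Step 4: counting windows.* We have $R_k(t_0)^2\le2S$. By (7), the mass of $w_k(t_0)$ outside $B(\xi_k,C\sqrt S)$ is at most $\delta_0$ if $C$ is large. Hölder's inequality on this ball gives $\mathbb E\|w_k(t_0)\|_q\ge cS^{-b/2}$. Therefore
$$\sum_{\mathcal F}r_k^2\|w_k(t_0)\|_q^q\ge cS^{1-bq/2}.$$
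Since $bq\le2$ and $r_k^2\le S$, we have $r_k^{bq}\ge r_k^2S^{bq/2-1}$. Every window thus satisfies
$$\sum_{\mathcal F}\|r_k^bw_k(t_0)\|_q^q\ge c .$$
On the other hand, the wakes are nonnegative, so (6) gives
$$\sum_k\|r_k^bw_k(t_0)\|_q^q\le\Big\|\sum_kr_k^bw_k(t_0)\Big\|_q^q\le C .$$
There are therefore at most $C$ pairwise disjoint windows.

Form consecutive windows starting at $k'=1$, each time taking the least possible $k''$. By Lemma 4(ii), each has $D_{k''}\le CD_{k'}$. The process ends when $D_{k^*}<2D_{k'}$. Hence $c\le D_{k^*}\le CD_1\le C\Theta(0)$.

**Case 3: $N=n=1$ and $m=1+2q$.** Extend $v$ and $a_1$ to $\mathbb R$ by repeated even reflection.

We use the maximum principle in the following form. Let $w$ be bounded and continuous on a strip $\mathbb R\times[-R^2,0]$, with $\mathcal L_1w$ bounded and $\mathcal L_1w\le Cw$ on $\{w>0\}$. Then every component $O$ of $\{w>0\}$ meets the bottom of the strip. Indeed, for $\eta>0$ the function $w_\eta=(w-\eta)^+\mathbf 1_O$ is locally equal to $0$ or to $(w-\eta)^+$, so $\mathcal L_1w_\eta\le C(w_\eta+\eta)$. If $O$ missed the bottom, we would have $w_\eta\le C\eta$ for all $\eta$, which is impossible.

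Let $v(\xi_0,0)=\|v(0)\|_\infty$. For $R^2\le\tau$, choose $\lambda$ so that the solution of $\dot Y=MY^m$ with $Y(-R^2)=\lambda$ has $Y(0)=2\lambda$. Then $\lambda=cR^{-1/q}$. Suppose $2\lambda<\|v(0)\|_\infty$.

Applying the principle to $v-Y$, we find a path in $\{v>\lambda\}$ from $(\xi_0,0)$ to some point $(\xi_1,-R^2)$. By symmetry, assume $\xi_1\ge\xi_0$. Let $z$ solve
$$\mathcal L_1z+M\lambda^{m-1}z=0,\qquad z(\xi,-R^2)=\lambda\min\{1,(\xi_0-\xi)^+/R\}.$$
Then $z\le\lambda$, and the Gaussian lower bound gives $z(\cdot,0)\ge c\lambda$ on $[\xi_0,\xi_0+R]$.

On $\{z>v\}$ we have $v<\lambda$ and $\mathcal L_1(z-v)\le0$. Suppose $z(\xi,0)>v(\xi,0)$ for some $\xi>\xi_0$. Then a path in $\{z>v\}$ joins $(\xi,0)$ to a point $(\xi_2,-R^2)$, and necessarily $\xi_2<\xi_0\le\xi_1$. The two paths must cross. This is impossible, since $v>\lambda$ on one and $v<\lambda$ on the other.

Hence $v(\cdot,0)\ge c\lambda$ on $[\xi_0,\xi_0+R]$. Consequently,
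$$\int_{R/2<|\xi-\xi_0|<R}v(\xi,0)^q\,\mathrm d\xi\ge c\qquad\text{for }\ C\|v(0)\|_\infty^{-q}\le R\le\min\{\sqrt\tau,|\Omega|\}.$$
The sum of these integrals over dyadic $R$ is at most $2K^q$. Thus $\log\|v(0)\|_\infty\le C$. ∎

## 3. LiISS of non-autonomous parabolic systems

Let $X=L^q(\Omega)^n$ and $U=C(\overline\Omega)^n$. For $x_0\in U$ and $u\in C(\mathbb R_{\ge0};U)$, consider
$$\begin{aligned}
\partial_tx_i-\operatorname{div}(a_i(\xi,t)\nabla x_i)+c_i(\xi,t)x_i&=h_i(\xi,t,x)+u_i&&\text{in }\Omega,\\
a_i\nabla x_i\cdot\nu&=0&&\text{on }\partial\Omega,\\
x(0)&=x_0.
\end{aligned}\tag{11}$$
We assume the following for some $M>0$.

**(H1)** The $a_i$ satisfy (2), and the $c_i$ are measurable with $|c_i|\le M$.

**(H2)** $h$ is measurable, is Lipschitz in $x$ uniformly on bounded sets of $(\xi,t,x)$, and satisfies
$$-M(1+|x|)^{m-1}x_i^+\le h_i(\xi,t,x)\le M(1+|x|)^m .$$

The lower bound in (H2) is the quasi-positivity condition. It holds whenever $h\ge0$, and it allows absorption of the full order $m$ where $x_i>0$. No sign is imposed on $x_0$ or $u$.

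By (F1), (F2) and the contraction principle, (11) has a unique maximal weak solution $x\in C([0,T_{\max});U)$. It is unbounded in $U$ if $T_{\max}<\infty$.

### 3.1 The LiISS Lyapunov theorem in the admissible range

The following definitions are adapted from [4].

**Definition 1.** System (11) is *iISS on a set $\mathscr B$* of pairs $(x_0,u)$ if there are $\beta\in\mathcal{KL}$, $\sigma\in\mathcal K_\infty$ and $\phi\in\mathcal K$ such that, for every pair in $\mathscr B$, we have $T_{\max}=\infty$ and
$$\|x(t)\|_q\le\beta(\|x_0\|_q,t)+\sigma\Big(\int_0^t\phi(\|u(s)\|_\infty)\,\mathrm ds\Big),\qquad t\ge0.\tag{12}$$
It is *iISS* if $\mathscr B$ can be taken to contain all pairs. It is *LiISS* if $\mathscr B$ can be taken to contain all pairs for which $\|x_0\|_q+\int_0^\infty\phi(\|u\|_\infty)$ is sufficiently small.

**Definition 2.** A continuous $V:\mathbb R_{\ge0}\times X\to\mathbb R_{\ge0}$ is an *LiISS Lyapunov functional (LiISS-LF) of radius $R'\in(0,\infty]$* if the following hold.

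(i) There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|_q)\le V(t,x)\le\alpha_2(\|x\|_q)$.

(ii) There are $\theta,\phi\in\mathcal K$ and a locally integrable $g\ge0$ with $\int_0^\infty g=\infty$ such that
$$V(t,x(t))-V(s,x(s))\le\int_s^t\big(-g\,\theta(\|x\|_q)+\phi(\|u\|_\infty)\big)$$
for every solution and every $[s,t]\subset[0,T_{\max})$ on which $\|x\|_q<R'$.

If $R'=\infty$, then $V$ is an *iISS-LF*.

We first transfer Proposition 1 to system (11).

**Theorem 1.** *Assume (H1) and (H2). Let $(N,q,m)$ be admissible, with $n=1$ if $N=1$. For each $\tau\in(0,1]$ there is $\omega\in\mathcal K_\infty$, depending only on $\tau,\Omega,n,q,m,\underline a,\overline a,M$, such that every solution of (11) satisfies*
$$\|x(t)\|_\infty\le\omega\Big(\sup_{t-\tau\le s\le t}\|x(s)\|_q+\int_{t-\tau}^t\|u(s)\|_\infty\,\mathrm ds\Big),\qquad\tau\le t<T_{\max}.$$
*In particular, if $T_{\max}<\infty$, then $\|x(t)\|_q$ is unbounded on $[0,T_{\max})$.*

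*Proof.* Shift $t$ to $0$. Let $E$ be the argument of $\omega$, and suppose $E\le E_0$. Constants may now depend on $E_0$.

By (H2), $\mathcal L_ix_i^-\le Mx_i^-+\|u\|_\infty$. Hence (F1) gives $x_i\ge-C_1$ on $[-3\tau/4,0]$. Let $\mathcal L_iz_i=u_i$ with $z(-\tau)=0$, so that $|z|\le E$. On $[-3\tau/4,0]$, put
$$v_i=x_i-z_i+1+E_0+2C_1\ge1+|x_i| .$$
Since $\mathcal L_iv_i=h_i-c_ix_i$, the function $v$ satisfies (3) there, with $2M$ in place of $M$ and with $K\le C$. Proposition 1, applied on intervals of length $\tau/4$, gives $|x|\le C$ on $[-\tau/2,0]$.

By (F2), $y=(x-z)(0)$ has Hölder norm at most $C$. Also $\|y\|_q\le CE$. Interpolation gives $\|y\|_\infty\le CE^\vartheta$ with $\vartheta=\alpha/(\alpha+N/q)$. Thus
$$\|x(0)\|_\infty\le E+C(E_0)E^\vartheta\qquad\text{whenever }E\le E_0.$$
These bounds, for $E_0=1,2,\dots$, yield a single $\omega\in\mathcal K_\infty$. For the last assertion, take $\tau<T_{\max}$. ∎

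**Theorem 2.** *Under the assumptions of Theorem 1, let $V$ be an LiISS-LF of radius $R'$. Then (11) is iISS on*
$$\mathscr B=\Big\{(x_0,u):\ \alpha_2(\|x_0\|_q)+\int_0^t\phi(\|u\|_\infty)<\alpha_1(R')\ \text{ for all }t\ge0\Big\}.$$
*In particular, it is LiISS, and it is iISS if $R'=\infty$. Moreover, for each $\tau\in(0,1]$ there are $\tilde\beta\in\mathcal{KL}$ and $\tilde\sigma\in\mathcal K_\infty$ such that, on $\mathscr B$,*
$$\|x(t)\|_\infty\le\tilde\beta(\|x_0\|_q,t-\tau)+\tilde\sigma\Big(\int_0^t\big(\phi(\|u\|_\infty)+\|u\|_\infty\big)\Big),\qquad t\ge\tau.$$

*Proof.* Let $(x_0,u)\in\mathscr B$. At a first time with $\|x(t)\|_q=R'$ we would have $\alpha_1(R')\le\alpha_2(\|x_0\|_q)+\int_0^t\phi(\|u\|_\infty)$. So $\|x\|_q<R'$ on $[0,T_{\max})$.

Put
$$z(t)=V(t,x(t))-\int_0^t\phi(\|u\|_\infty),\qquad\alpha_3=\theta\circ\alpha_2^{-1},\qquad G(t)=\int_0^tg.$$
Then $z(t)-z(s)\le-\int_s^tg\,\alpha_3(z^+)$, so $z$ is nonincreasing. It follows that
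$$z^+(t)+G(t)\alpha_3(z^+(t))\le\alpha_2(\|x_0\|_q).$$
Hence $z(t)\le\beta_0(\|x_0\|_q,t)$ for the $\mathcal{KL}$-function
$$\beta_0(s,t)=\big(\mathrm{id}+G(t)\alpha_3\big)^{-1}(\alpha_2(s))+se^{-t}.$$
This gives (12) on $[0,T_{\max})$, with $\beta=\alpha_1^{-1}(2\beta_0)$ and $\sigma(s)=\alpha_1^{-1}(2s)$.

By Theorem 1, $T_{\max}=\infty$. Inserting (12) into Theorem 1 gives the last estimate, with $\tilde\beta=\omega(2\beta)$ and $\tilde\sigma(s)=\omega(2\sigma(s)+2s)$. ∎

### 3.2 Constructing iISS-LFs for equations that blow up

**Theorem 3.** *Suppose $(N,q,m)$ is not admissible. Then there are $M>0$ and a $C^\infty$ function $h$ with $0\le h(\xi,t,x)\le M|x|^m$ such that the scalar Neumann problem*
$$\partial_tx-\Delta x+x=h(\xi,t,x)+u\tag{13}$$
*has both of the following properties.*

(i) *For $u=0$, some positive solution with constant initial value blows up in finite time while remaining bounded in $L^q$.*

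(ii) *There is an iISS-LF $V$ that is Lipschitz in $x\in L^q(\Omega)$, uniformly in $t$.*

*If $m=1+2q/N$, one can arrange that*
$$c\|x\|_q\le V(t,x)\le2\|x\|_q,\qquad D^+V\le-\tfrac13V+2\|u\|_q\quad\text{along all solutions}.$$

In this subsection, constants may depend on the parameters of the construction, but not on running indices or on time.

We first turn a sequence of radii into an equation. Assume $0\in\Omega$ and fix $\rho\in(0,1)$. Let $(r_k)_{k\ge0}$ be positive and summable, with $\rho^2\le r_{k+1}/r_k\le\rho^{-2}$. With $e_1$ the first coordinate vector, put
$$t_k=\sum_{l<k}r_l^2,\qquad T=\sum_lr_l^2,\qquad\xi_k=\Big(\sum_{l<k}r_l\Big)e_1,\qquad A=2+\rho^{-2}.$$
After multiplying all radii by a small factor $r_*$, we have $T\le1$ and $B(\xi_k,Ar_k)\subset\Omega$ for all $k$.

Fix a nonzero $\varphi\in C_c^\infty(B(0,1)\times(0,1))$ with $0\le\varphi\le1$, and set
$$f_k(\xi,t)=r_k^{-d-2}\varphi\Big(\frac{\xi-\xi_k}{r_k},\frac{t-t_k}{r_k^2}\Big).\tag{14}$$
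For $t\ge0$, define $\bar x$ by Duhamel's formula for the Neumann problem
$$\partial_t\bar x-\Delta\bar x+\bar x=\sum_kf_k,\qquad\bar x(0)=r_0^{-d}.$$

**Lemma 5.** *There is $c_*>0$ such that $\bar x\ge c_*r_k^{-d}$ on $\operatorname{supp}f_k$ for all $k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Then*
$$h(\xi,t,x)=\sum_kf_k(\xi,t)\,\chi(r_k^dx/c_*)$$
*is $C^\infty$ and satisfies $0\le h\le(2/c_*)^m|x|^m$. Moreover, $\bar x$ solves (13) with $u=0$ and $T_{\max}=T$.*

*Proof.* For $k=0$, the lower bound follows from the initial value.

Let $\Phi$ solve the heat equation in $B(0,A)$ with source $\varphi$ and zero initial and Dirichlet data. It has a positive minimum on $\overline{B(0,A-1)}\times[1,1+\rho^{-4}]$. In the variables of (14), this set contains $\operatorname{supp}f_{k+1}$, and comparison gives $\bar x\ge e^{-1}r_k^{-d}\Phi$ for $t_k\le t<T$. This proves the lower bound for $k+1$.

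Since $r_k\to0$, only finitely many terms of $h$ are nonzero on any bounded range of $x$. So $h$ is smooth. The $f_k$ have disjoint supports and $dm=d+2$, which gives the growth bound. Finally, $h(\xi,t,\bar x)=\sum_kf_k$, and $\bar x$ is unbounded as $t\to T$. ∎

We now choose the radii in the critical case
$$N\ge2,\qquad q>1+2/N,\qquad m=1+2q/N.\tag{15}$$
Here $\kappa:=bq-2>0$ and $b>2N/(N+2)\ge1$. Fix $\gamma$ with $1<\gamma<\min\{b,2\}$, and put
$$\ell=\lfloor\rho^{-\gamma}\rfloor,\qquad B=\ell+2,\qquad\Lambda_p=2+\ell\rho^p .$$
As $\rho\to0$, we have $\Lambda_b\le3$, $\Lambda_1\to\infty$ and $\rho\Lambda_1\to0$. We can therefore fix $\rho$ with
$$\Lambda_b^q\le\Lambda_1^{\kappa/2},\qquad\rho\Lambda_1<1.\tag{16}$$

Write $k$ in base $B$. Let $\mathsf n(k)$ be its number of digits, with $\mathsf n(0)=0$. Let $\mathsf s(k)$ be the number of digits different from both $0$ and $B-1$. Define
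$$r_k=r_*\,\rho^{\,\mathsf s(k)+\mathsf n(k)}.\tag{17}$$
Adding $1$ to $k$ turns the trailing digits $B-1$ into zeros and changes one other digit. Thus $\rho^2\le r_{k+1}/r_k\le\rho^{-1}$. Also
$$\sum_{k<B^i}\rho^{p\,\mathsf s(k)}=\Lambda_p^i,$$
so $\sum_kr_k\le r_*\sum_i(\rho\Lambda_1)^i<\infty$. Hence Lemma 5 applies for small $r_*$.

**Lemma 6.** *Under (15)–(17), $\sup_{t<T}\|\bar x(t)\|_q<\infty$.*

*Proof.* For integers $i\ge0$ and $a\ge1$, call
$$Q=Q(i,a)=\{aB^i,\dots,(a+1)B^i-1\}$$
a *block of generation $i$*, and put $r_Q=r_a\rho^i$. Then $r_{aB^i+k}=r_Q\rho^{\mathsf s(k)}$ for $0\le k<B^i$. The length, mass and duration of $Q$ are
$$\operatorname{len}Q:=\sum_Qr_k=r_Q\Lambda_1^i,\qquad\operatorname{mass}Q:=\sum_Qr_k^b=r_Q^b\Lambda_b^i,\qquad\operatorname{dur}Q:=\sum_Qr_k^2=r_Q^2\Lambda_2^i .$$
Two blocks are either nested or disjoint. A block $Q'\subset Q$ of generation $i-1$ has $r_{Q'}\in\{r_Q,\rho r_Q\}$.

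*Step 1: the wake of one block.* Let $\nu_Q=\sum_{k\in Q}r_k^b\delta_{\xi_k}$. We claim that
$$\|\Gamma_S*\nu_Q\|_{L^q(\mathbb R^N)}^q\le C2^{-i\kappa/4}\qquad\text{for }S\ge\operatorname{dur}Q.\tag{18}$$
The left side decreases in $S$. It is unchanged if lengths are multiplied by $r$, times by $r^2$ and masses by $r^b$. So we may assume $r_Q=1$ and $S=\Lambda_2^i$. The case $i=0$ is trivial, so let $i\ge1$.

Single indices have length at most $1\le\sqrt S$, whereas $\operatorname{len}Q=\Lambda_1^i>\sqrt S$. Partition $Q$ into the maximal sub-blocks $Q'$ of length at most $\sqrt S$. By maximality, each has length at least $\rho\sqrt S/\Lambda_1$.

The first points $\xi_{Q'}$ of these sub-blocks are therefore $c\sqrt S$-separated. Every point $\xi_k$ with $k\in Q'$ lies within $\sqrt S$ of $\xi_{Q'}$. Hence
$$\Gamma_S*\nu_Q\le C\sum_{Q'}\operatorname{mass}Q'\;\Gamma_{2S}(\cdot-\xi_{Q'}),\qquad\sum_{Q'}\Gamma_{2S}(\cdot-\xi_{Q'})\le CS^{-N/2}.$$
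Since $N(q-1)=2+\kappa$, Hölder's inequality for the sum gives
$$\|\Gamma_S*\nu_Q\|_q^q\le CS^{-1-\kappa/2}\sum_{Q'}(\operatorname{mass}Q')^q .$$

If $Q'$ has generation $j$, then $r_{Q'}\le1$ and (16) give
$$(\operatorname{mass}Q')^q=r_{Q'}^{2+\kappa}\Lambda_b^{qj}\le r_{Q'}^2\big(r_{Q'}\Lambda_1^j\big)^{\kappa/2}\le S^{\kappa/4}\operatorname{dur}Q' .$$
The durations add up to $S$. So $\|\Gamma_S*\nu_Q\|_q^q\le CS^{-\kappa/4}$, and (18) follows because $\Lambda_2\ge2$.

*Step 2: decomposition of the past.* Fix $t\in[t_k,t_{k+1})$. Call $Q(i,a)$ *old* if $(a+2)B^i\le k$, that is, if the next block of its generation has also ended. The maximal old blocks partition $\{1,\dots,k-2\}$.

There are at most $3B$ maximal old blocks of each generation. Indeed, if $Q(i,a)$ is maximal, then either $a<B$ or $Q(i+1,\lfloor a/B\rfloor)$ is not old. In the latter case $k/B^i-2B<a\le k/B^i$.

Let $Q=Q(i,a)$ be old, and put $S=t-t_{aB^i}\ge\operatorname{dur}Q$. At any time $s$ when a source $f_l$ with $l\in Q$ acts,
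$$t-s\ge\operatorname{dur}Q(i,a+1)\ge\rho^4\operatorname{dur}Q .$$
Thus $t-s\le S\le(1+\rho^{-4})(t-s)$. Moreover $r_l^2\le S$ and $\iint f_l=Cr_l^b$. By (F1), the sources in $Q$ contribute at most $C\,\Gamma_{CS}*\nu_Q$ to $\bar x(t)$.

Each remaining source, with index $0$, $k-1$ or $k$, contributes at most $\int\|f_l(s)\|_q\,\mathrm ds=C$ to the norm. By (18),
$$\|\bar x(t)\|_q\le C+CB\sum_{i\ge0}2^{-i\kappa/(4q)},$$
which is finite and independent of $t$. ∎

*Proof of Theorem 3.* We take $h$ from Lemma 5, for radii specified below. We will use the following observation. Suppose $\hat x\ge0$ is a Duhamel solution of $\partial_t\hat x-\Delta\hat x+\hat x=F$, and $0\le h\le F$ on a time interval. Put
$$\Psi(t,x)=\|(|x|-\hat x(t))^+\|_q .$$
By positivity of the heat semigroup, every solution of (13) satisfies on that interval
$$|x(t)|-\hat x(t)\le e^{(t-s)(\Delta-1)}\big(|x(s)|-\hat x(s)\big)+\int_s^te^{(t-s')(\Delta-1)}|u(s')|\,\mathrm ds' .$$
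Taking positive parts and norms gives
$$D^+\Psi\le-\Psi+\|u\|_q.\tag{19}$$
The Dini inequalities below concern continuous functions, so they can be integrated. Also $\|u\|_q\le|\Omega|^{1/q}\|u\|_\infty$.

**Case 1: (15) holds.** Take the radii (17). Lemmas 5 and 6 give (i).

Since $b>1$, we have $\sum_k\iint f_k<\infty$. By (F1), $\bar x$ is continuous except at the point $(\lim\xi_k,T)$. By Fatou's lemma, $\bar x(T)\in L^q$, and for $t>T$ the norm $\|\bar x(t)\|_q$ decays exponentially. Let $K=\sup_{t\ge0}\|\bar x(t)\|_q$.

Define $\Psi$ with $\hat x=\bar x$. It is $1$-Lipschitz in $x$ and, by dominated convergence, continuous in $t$. It satisfies (19) at all times.

Along a solution, put $y=\|x\|_q$. The $L^q$ energy inequality reads
$$\frac1q\frac{\mathrm d}{\mathrm dt}y^q+\frac{4(q-1)}{q^2}\big\|\nabla|x|^{q/2}\big\|_2^2+y^q\le M\int|x|^{q+2q/N}+y^{q-1}\|u\|_q .$$
By the Gagliardo–Nirenberg inequality, $\int|x|^{q+2q/N}\le Cy^{2q/N}\||x|^{q/2}\|_{H^1}^2$. So there is $\varepsilon>0$ such that
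$$D^+y\le-\tfrac12y+\|u\|_q\qquad\text{when }y<\varepsilon.\tag{20}$$

Choose $T_1$ such that $\|\bar x(t)\|_q\le\varepsilon/2$ for $t\ge T_1$. Define
$$Y(t,x)=\min\{\|x\|_q,\varepsilon\}+\Psi(t,x),\qquad V(t,x)=e^{-\min\{t,T_1\}}Y(t,x).$$
Since $(y-K)^+\le\Psi\le y$, we have $\frac{\varepsilon}{K+\varepsilon}y\le Y\le2y$.

If $y<\varepsilon$, then (19) and (20) give $D^+Y\le-Y/2+2\|u\|_q$. If $y\ge\varepsilon$, then $D^+Y\le-\Psi+\|u\|_q$, and there are two possibilities. For $t<T_1$, the exponential factor gives $D^+V\le-V+\|u\|_q$. For $t\ge T_1$, we have $\Psi\ge\varepsilon/2$, and so $\Psi\ge Y/3$.

In every case $D^+V\le-V/3+2\|u\|_q$. This proves (ii) and the final assertion.

**Case 2: $m>1+2q/N$.** Take $\rho=1/2$ and $r_k=r_*2^{-k}$. Then $\int\|f_k(s)\|_q\,\mathrm ds=Cr_k^{N/q-d}$ is summable, which gives (i).

Let $\hat x_j$ be the Duhamel solution with source $\sum_{k\ge j}f_k$ and zero initial value. Then $\varepsilon_j:=\sup_t\|\hat x_j(t)\|_q\to0$. Let $\Psi_j$ be the corresponding functional. It satisfies (19) for $t\ge t_j$ and equals $\|x\|_q$ for $t\le t_j$.

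For $t<T$ we have $h\le\lambda(t)|x|$, where $\lambda=2r_k^{-2}/c_*$ on $[t_k,t_{k+1})$. Hence $D^+\|x\|_q\le(\lambda-1)\|x\|_q+\|u\|_q$. It follows that
$$V_j(t,x)=\exp\Big(-\int_0^{\min\{t,t_j\}}\lambda\Big)\Psi_j(t,x)$$
satisfies $D^+V_j\le-V_j+\|u\|_q$ at all times.

The sum $V=\sum_{j\ge1}2^{-j}V_j$ is continuous, is $1$-Lipschitz in $x$, and satisfies the same inequality in integrated form. Finally,
$$\sum_{j\ge1}2^{-j}e^{-2j/c_*}(\|x\|_q-\varepsilon_j)^+\le V(t,x)\le\|x\|_q ,$$
and the left side is a $\mathcal K_\infty$-function of $\|x\|_q$. This proves (ii). ∎

Theorems 1–3 together give the characterization.

**Corollary 1.** *Fix $\Omega$, $q$ and $m$, and consider all scalar equations (11) satisfying (H1) and (H2). The following are equivalent:*

(a) *every equation with an iISS-LF on $L^q$ is iISS in $L^q$;*

(b) *no solution blows up in finite time with bounded $L^q$-norm;*

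(c) *$(N,q,m)$ is admissible.*

*For $N\ge2$, the same holds for systems of any size $n$.*

For systems, the counterexample is obtained by adding uncoupled copies of $\partial_tx_i-\Delta x_i+x_i=u_i$ to (13), and adding their $L^q$-norms to $V$.

**Remark 1.** Property (b) is the "boundedness implies continuation" hypothesis of abstract Lyapunov theory [10, 12]. The functionals in Theorem 3 are continuous, as is customary in that theory. We do not claim that they are continuously differentiable, as required in [4]. Theorem 3 rules out iISS on the region certified by the functional. It makes no claim about LiISS on a smaller region.

## 4. Illustrative examples

### 4.1 Power nonlinearities and the state space $L^2$

Consider nonnegative solutions, with continuous initial data, of the Neumann problem
$$\partial_tx-\operatorname{div}(a(\xi,t)\nabla x)=h_0(\xi,t)\,x^m.\tag{21}$$
Here $a$ satisfies (2), and $h_0$ is bounded and measurable, of any sign.

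**Proposition 2.** *Let $m\ge1+2/N$ and $q=N(m-1)/2$. The $L^q$-norm is unbounded along every such solution that blows up in finite time, for all $a$ and $h_0$, if and only if*
$$N=1\qquad\text{or}\qquad m\le1+\frac2N+\frac4{N^2}.$$
*Otherwise there is a counterexample with $a=I$ and $h_0\ge0$.*

*Proof.* The condition says that $(N,q,m)$ is admissible. If it holds, apply Theorem 1 with $h=h_0(x^+)^m$.

If it fails, take $\bar x$ from Lemma 6. Then $x=e^t\bar x$ solves (21) with $a=I$ and $h_0=e^t\sum_kf_k/x^m$, extended by zero for $t\ge T$. This coefficient is bounded, by Lemma 5. ∎

For $N\ge2$, this threshold lies below the Sobolev exponent. Bounded time-dependent coefficients therefore destroy critical norm blow-up in a range where it holds for the autonomous equation [14]; see [17] for background on that equation.

For the state space $L^2$ used in [4], Corollary 1 reads as follows for scalar equations under (H1) and (H2).

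| Dimension | An iISS-LF always implies iISS if and only if |
|---|---|
| $N=1$ | $m\le5$ |
| $N=2$ | $m\le3$ |
| $N\ge3$ | $m<1+4/N$ |

Thus an $L^2$ estimate always excludes blow-up for cubic quasi-positive systems in the plane. It does not do so for $N=3$ and $m=7/3$. In that case $b=3/2$ and $\kappa=1$, and one can take $\rho=10^{-4}$ and $\ell=9\cdot10^5$. Then $\Lambda_1=92$ and $\Lambda_b=2.9$, so (16) holds. The resulting equation satisfies the growth assumption $m\le N/(N-2)$ of the PDE example in [4].

### 4.2 Sign-changing solutions

For $N\ge2$, the lower bound in (H2) cannot be replaced by a bound on $|h|$ anywhere on the critical line.

**Proposition 3.** *Let $N\ge2$, $q\ge1$ and $m=1+2q/N$. There are $M>0$ and a $C^\infty$ function $h$ with $|h|\le M|x|^m$ such that (13), with $u=0$, has a sign-changing solution that blows up in finite time with bounded $L^q$-norm.*

*Proof.* Let $\Sigma$ be the wedge in which the polar angle of the first two coordinates lies in $(0,\pi/3)$. Take a nonzero $\varphi\in C_c^\infty((\Sigma\cap B(0,1))\times(0,1))$ with $0\le\varphi\le1$. Extend it oddly under the three reflections generated by the walls of $\Sigma$.

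A polynomial that is odd under these reflections vanishes on three hyperplanes, so it is zero if its degree is at most two. Hence $\varphi(\cdot,t)$ has vanishing moments up to order two.

Define $f_k$ by (14), now with $\xi_k=0$ and $r_k=r_*/(k+1)$, where $r_*$ is small. Let $\tilde x$ and $\bar x$ solve $\partial_tx-\Delta x+x=\sum_kf_k$ with zero initial data, on $\mathbb R^N$ and on $\Omega$ respectively.

Let $t\in[t_k,t_{k+1})$ and $l\le k-2$. By Taylor expansion of the heat kernel, $f_l$ contributes to $\|\tilde x(t)\|_q$ at most
$$C\Big(\frac{r_l^2}{t_k-t_{l+1}}\Big)^{3/2}\le C\Big(\frac1{l+2}+\frac1{k-l-1}\Big)^{3/2}.$$
The last two sources contribute at most $C$. So $\tilde x$ is bounded in $L^q$ on $[0,T)$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $\overline{B(0,r_*)}$. By interior estimates, $\tilde x$ and $\nabla\tilde x$ are bounded on $\operatorname{supp}\nabla\zeta$. Thus $\bar x-\zeta\tilde x$ solves a Neumann problem with a bounded source, and is bounded. In particular, $\bar x$ is bounded in $L^q$.

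In $\Sigma$, the function $\tilde x$ is the Dirichlet solution with nonnegative sources. The scaling argument of Lemma 5, carried out in $\Sigma$, gives $|\tilde x|\ge2c_*r_k^{-d}$ on $\operatorname{supp}f_k$ for all $k\ge1$ and some $c_*>0$. Hence there is $k_0$ such that $|\bar x|\ge c_*r_k^{-d}$ on $\operatorname{supp}f_k$ for $k\ge k_0$.

Take $h=\sum_{k\ge k_0}f_k\,\chi(r_k^d|x|/c_*)$, and move the origin of time to $t_{k_0}$. The remaining assertions follow as in Lemma 5. ∎

## 5. Conclusion

We determined all triples $(N,q,m)$ for which an iISS Lyapunov functional on $L^q$ guarantees iISS of non-autonomous quasi-positive parabolic equations with Neumann conditions. Scaling decides the question off the line $m=1+2q/N$. On that line, the implication holds exactly when $N=1$ or $q\le1+2/N$. In the admissible range, an $L^q$ functional also yields global existence and sup-norm estimates on its whole certified region. Outside it, continuation of solutions has to be proved separately.

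Three critical cases are not settled here: systems with $n\ge2$ in one space dimension, Dirichlet boundary conditions, and equation (21) above the threshold when $h_0$ is required to be bounded away from zero.

## References

[1] N. D. Alikakos, $L^p$ bounds of solutions of reaction-diffusion equations, *Comm. Partial Differential Equations* 4 (1979).

[2] D. Angeli, E. D. Sontag, Y. Wang, A characterization of integral input-to-state stability, *IEEE Trans. Automat. Control* 45 (2000).

[3] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).

[4] Y. Bi, P. Deng, J. Zheng, G. Zhu, Local integral input-to-state stability for non-autonomous infinite-dimensional systems, arXiv:2510.16725.

[5] H. Brezis, T. Cazenave, A nonlinear heat equation with singular initial data, *J. Anal. Math.* 68 (1996).

[6] J. Choi, S. Kim, Green's function for second order parabolic systems with Neumann boundary condition, *J. Differential Equations* 254 (2013).

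[7] D. Daners, Heat kernel estimates for operators with boundary conditions, *Math. Nachr.* 217 (2000).

[8] W. E. Fitzgibbon, J. Morgan, B. Q. Tang, H.-M. Yin, Reaction-diffusion-advection systems with discontinuous diffusion and mass control, *SIAM J. Math. Anal.* 53 (2021); arXiv:2103.16863.

[9] A. Friedman, B. McLeod, Blow-up of positive solutions of semilinear heat equations, *Indiana Univ. Math. J.* 34 (1985).

[10] I. Karafyllis, Z.-P. Jiang, *Stability and Stabilization of Nonlinear Systems*, Springer, 2011.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[12] A. Mironchenko, C. Prieur, Input-to-state stability of infinite-dimensional systems: recent results and open questions, *SIAM Rev.* 62 (2020).

[13] H. Miura, J. Takahashi, Critical norm blow-up for the energy supercritical nonlinear heat equation, arXiv:2310.09750; see also arXiv:2206.10790.

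[14] N. Mizoguchi, Ph. Souplet, Optimal condition for blow-up of the critical $L^q$ norm for the semilinear heat equation, *Adv. Math.* 355 (2019).

[15] M. Pierre, D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, *SIAM J. Math. Anal.* 28 (1997).

[16] P. Poláčik, P. Quittner, Ph. Souplet, Singularity and decay estimates in superlinear problems via Liouville-type theorems. Part II: Parabolic equations, *Indiana Univ. Math. J.* 56 (2007).

[17] P. Quittner, Ph. Souplet, *Superlinear Parabolic Problems*, 2nd ed., Birkhäuser, 2019.

[18] F. Rothe, *Global Solutions of Reaction-Diffusion Systems*, Lecture Notes in Math. 1072, Springer, 1984.

[19] C. Sun, B. Q. Tang, J. Yang, Analysis of mass controlled reaction-diffusion systems with nonlinearities having critical growth rates, arXiv:2111.14529.

[20] E. D. Sontag, Smooth stabilization implies coprime factorization, *IEEE Trans. Automat. Control* 34 (1989).

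[21] E. D. Sontag, Comments on integral variants of ISS, *Systems Control Lett.* 34 (1998).

[22] S. D. Taliaferro, Initial blow-up of solutions of semilinear parabolic inequalities, arXiv:0911.3816.

[23] N. S. Trudinger, On imbeddings into Orlicz spaces and some applications, *J. Math. Mech.* 17 (1967).

[24] F. B. Weissler, Local existence and nonexistence for semilinear parabolic equations in $L^p$, *Indiana Univ. Math. J.* 29 (1980).
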